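# Transfer Learning with New Inputs and No Negative Transfer: The Exact Efficiency Bound for the Linear Regression Case

Claude

*Autonomous unpublished manuscript*

## Abstract

When new inputs are added to a regression problem, the historical data that lack them can still improve predictions, but they can also make them worse. We determine how much a method can gain if it must never do worse than least squares on the new data, whatever the distribution of the inputs. The best first-order gain at a test input is the *smallest* semiparametrically efficient gain among all test inputs with the same old features and the same mean label. We prove this bound for regular estimators and attain it with an explicit estimator whose worst-case relative harm tends to zero. When the historical sample is the larger one and is informative in every direction, we attain it with no harm at any sample size. With one new input, safety therefore costs no efficiency. With two or more, no safe method can improve the direction of the new coefficient vector to first order. Any efficient method that does improve it is unboundedly worse than least squares on other distributions.

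## 1 Introduction

A hospital or a factory that installs new sensors ends up with two datasets. The large historical one records the old inputs and the label. The small recent one also records the new inputs. Silvestrin et al. (2022) call this incremental input transfer learning. They ask for a way of using the historical data that cannot be outperformed by simply discarding it.

Their data-pooling estimator has this property when the noise variances are known and the new inputs are standard Gaussian and independent of the old ones. They also report negative transfer when independence fails. The missing data literature offers a different guarantee: estimators that are asymptotically efficient at each fixed input distribution. That guarantee is not uniform, so at every sample size there may be distributions on which such an estimator does harm.

A practitioner would like both guarantees. In this paper we determine how far they can be combined. Our contributions are the following:

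- We prove an efficiency bound for estimators that avoid negative transfer on all input distributions. With $p$ old and $q$ new inputs, their first-order gain has rank at most $p+1$, whereas the efficient gain can have rank $p+q$.
- We show that the bound is exact. An explicit estimator attains it with vanishing worst-case relative harm. Under a nondegeneracy condition it is attained by an estimator that never has negative transfer.
- We show that wherever our bound differs from the classical one, every efficient estimator has a worst-case risk ratio to least squares that tends to infinity.

## 2 Related Work

**Transfer learning:** The transfer gain is due to Obst et al. (2021). Chen et al. (2015) obtain a Stein-type improvement of a summed loss when both datasets contain the same features. Xu et al. (2025) exclude negative transfer at the level of convergence rates. Kwon and Ham (2026) and Zheng et al. (2026) study transfer between different feature sets. We follow Silvestrin et al. (2022) in comparing exact risks at every test input.

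**Missing data:** Regression with a missing block of covariates was studied by Gouriéroux and Monfort (1981), and in small Gaussian samples by Conniffe (1983). Its semiparametric efficiency theory is due to Robins et al. (1994, 1995), and Section 4.1 specializes that theory to our model. Correcting a complete-case estimator by a contrast between two samples is also standard (Chen and Chen, 2000). Risebrow and Berrett (2026) find minimax rates up to constants for sub-Gaussian inputs. None of these works imposes a risk constraint over all input distributions.

**Estimation under a risk constraint:** Seeking the best estimator subject to a bound on the maximum risk goes back to Hodges and Lehmann (1952). In semi-supervised regression, safety is usually an asymptotic comparison at a fixed distribution (Chakrabortty and Cai, 2018). Mani et al. (2025) show that such a comparison can be reversed in finite samples for a particular prediction-powered estimator. Our upper bound on the gain uses Hájek's (1972) idea that a locally minimax estimator of a scalar is asymptotically unique. Our construction uses the identity of Stein (1981). As in Brown (1990), its improvement comes from averaging over the design.

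## 3 Defining the model for the source and the target datasets

An input is a vector $W=(X,Z)\in\mathbb R^p\times\mathbb R^q$ with law $P$, where $q\ge1$ and $d=p+q$. The old features are $X$, possibly including an intercept, and the new features are $Z$. We split any $x\in\mathbb R^d$ accordingly as $(x_{\rm old},x_{\rm new})$. The label is
$$Y=W^\top\theta+\sigma\varepsilon,\qquad \theta=(\beta,\gamma),$$
with $\varepsilon\sim\mathcal N(0,1)$ independent of $W$.

We draw $N=n+m$ independent copies. The target dataset consists of $(W_i,Y_i)$ for $i\le n$, and the source dataset of $(X_j,Y_j)$ for $j>n$. Averages over them are written $\operatorname{avg}_T$ and $\operatorname{avg}_S$. The source size $m=m(n)$ satisfies $m/n\to\rho\in(0,\infty)$.

All of $P$, $\theta$ and $\sigma>0$ are unknown. We assume only that $P$ gives no mass to any hyperplane through the origin, so that the target design has full rank almost surely. Old and new features may depend on each other in any way.

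**Basic estimator:** The baseline is least squares on the target data, $\hat\theta=S^{-1}\sum_{i\le n}W_iY_i$, where $S=\sum_{i\le n}W_iW_i^\top$. We write $\hat\sigma^2$ for its residual sum of squares divided by $n-d$.

**Transfer gain and safety:** At a test input $x$, an estimator $\tilde\theta$ reduces the generalization error by
$$\mathcal G_n(x)=\mathbb E\big(x^\top(\hat\theta-\theta)\big)^2-\mathbb E\big(x^\top(\tilde\theta-\theta)\big)^2 .$$
The expectations are over the inputs as well as the noise. The worst-case risk ratio of $\tilde\theta$ is
$$r_n=\sup\frac{\mathbb E(x^\top(\tilde\theta-\theta))^2}{\mathbb E(x^\top(\hat\theta-\theta))^2},$$
taken over all $P,\theta,\sigma$ and $x\ne0$ for which the denominator is finite. We call $\tilde\theta$ *safe* if $r_n\le1$ for all $n$, and *asymptotically safe* if $\limsup r_n\le1$.

**Standard points:** Safety is required everywhere, but we measure efficiency at *standard* points $(P,\theta,\sigma)$. These satisfy three conditions:

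- $\gamma\ne0$;
- $\mathbb Ee^{c|W|^2}<\infty$ for some $c>0$;
- $\mathbb E\operatorname{tr}S^{-1}<\infty$ for some sample size.

Mourtada (2022) gives mild sufficient conditions for the last one. We put $\Sigma=\mathbb EWW^\top$. Formulas are written for $\sigma=1$. In general, replace $\theta$ by $\theta/\sigma$ and multiply gains by $\sigma^2$.

## 4 Guarded matching estimator

We first describe the gain available without a safety requirement. We then identify the part of it that we aim to keep, and give an algorithm. All proofs are in the appendix.

### 4.1 The efficient gain

Fix a standard point. The scores of one complete observation form the Hilbert space
$$\mathcal T=\{h(W)+u^\top W\varepsilon+c(\varepsilon^2-1):\ h\in L^2(P),\ \mathbb Eh=0,\ u\in\mathbb R^d,\ c\in\mathbb R\}.$$
Let $As=\mathbb E[s\mid X,Y]$. This operator maps $\mathcal T$ into the centered square-integrable functions of $(X,Y)$, and its adjoint $A^*$ is the projection onto $\mathcal T$.

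Write $\bar f(x,y)=\mathbb Ef(x,y+\varepsilon)$ and $\mu=W^\top\theta$, and use primes for derivatives in $y$. For centered $f$ with bounded derivatives, Gaussian integration by parts gives
$$A^*f=\bar f(X,\mu)+\mathbb E[\bar f'(X,\mu)W]^\top\Sigma^{-1}W\varepsilon+\tfrac12\mathbb E[\bar f''(X,\mu)](\varepsilon^2-1).\tag{1}$$

The influence function of $x^\top\hat\theta$ is $\varphi_x=x^\top\Sigma^{-1}W\varepsilon$. Subtracting the contrast $D_n(f)=\operatorname{avg}_TA^*f-\operatorname{avg}_Sf$ from $x^\top\hat\theta$ lowers its asymptotic variance by
$$\Phi_x(f)=2\langle A\varphi_x,f\rangle-\|A^*f\|^2-\|f\|^2/\rho .$$
The maximizer is $f_x=(AA^*+\rho^{-1}I)^{-1}A\varphi_x$. The maximum is the *efficient gain*
$$G(x)=\langle A\varphi_x,f_x\rangle,$$
a positive semidefinite quadratic form in $x$.

We call $\tilde\theta$ *efficient* if $x^\top\tilde\theta=x^\top\hat\theta-D_n(f_x)+o_P(n^{-1/2})$ for all $x$. As usual, $\tilde\theta$ is *regular* if the limit law of $\sqrt n(\tilde\theta-\theta)$ is unchanged by $n^{-1/2}$-perturbations of $(P,\theta,\sigma)$ along smooth submodels. Regularity excludes superefficiency.

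**Proposition 4.1.** *At a standard point, every regular estimator has $\limsup n\mathcal G_n(x)\le G(x)$. If $x^\top\tilde\theta=x^\top\hat\theta-D_n(f)+o_{L^2}(n^{-1/2})$, then $x^\top\tilde\theta$ is regular and $n\mathcal G_n(x)\to\Phi_x(f)$.*

### 4.2 The relationship of the gain and the hidden directions

Moving an input along the subspace
$$H(\theta)=\{(0,z):z^\top\gamma=0\}$$
changes neither its old features nor its label. The source data cannot see such a move, so we call these $q-1$ directions *hidden*. We define the *safe gain* as
$$\boxed{\,G^\circ(x)=\min_{v\in H(\theta)}G(x+v).\,}\tag{2}$$
In matrix terms, $G^\circ$ is a shorted operator (Anderson and Trapp, 1975), that is, a generalized Schur complement of $G$. Its rank is at most $p+1$.

**Proposition 4.2.** *At a standard point:*

*(a) $G(x)=0$ if and only if $\mathbb E[x^\top\Sigma^{-1}W\mid X,Z^\top\gamma]=0$. Every such $x$ is hidden.*

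*(b) $G^\circ(x)$ is the maximum of $\Phi_x$ over $\mathcal K=\{f:\langle A\varphi_v,f\rangle=0\text{ for all }v\in H(\theta)\}$.*

We call a standard point *informative* if $G$ is positive definite. By part (a), every standard point is informative when $q=1$.

### 4.3 The guarded matching algorithm

The algorithm compares moments of the source data with the moments predicted by the fitted target model. Fix smooth compactly supported functions $g_1,g_2,\dots$ of $(x,y)\in\mathbb R^{p+1}$ whose span is uniformly dense in $C_0(\mathbb R^{p+1})$. Scale them so that $(1+y^2)|\partial_y^kg_l|\le1$ for $0\le k\le3$. Put
$$K=\lceil\log^2n\rceil,\qquad L=n^{1/20},\qquad g=(g_1,\dots,g_K)^\top,\qquad [s]=\min\{1,\max\{0,s\}\}.$$

**Algorithm 1 (guarded matching).**

1. Set $t=\hat\theta/\hat\sigma$ and $\hat\Sigma=S/n$. Let $\Pi$ be the orthogonal projector onto $H(t)$. Below, $\bar g$ and its derivatives are evaluated at $(X_i,W_i^\top t)$ on the target data, and $g$ is evaluated at $(X_j,Y_j/\hat\sigma)$ on the source data.

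2. Compute the mismatch $M$ and its estimated covariance $\Omega$, with $\operatorname{cov}$ denoting empirical covariance:
$$M=\sqrt n(\operatorname{avg}_T\bar g-\operatorname{avg}_Sg),\qquad C=\hat\Sigma^{-1}\operatorname{avg}_T(W\bar g'^\top),\qquad h=\operatorname{avg}_T\bar g'',$$
$$\Omega=\operatorname{cov}_T\bar g+C^\top\hat\Sigma C+\tfrac12hh^\top+\tfrac nm\operatorname{cov}_Sg .$$

3. Set $Q=\Omega+I/K+L^3C^\top\Pi C$ and $B=CQ^{-1}$.

4. Set $\psi=0$ if some target row has $|W_i|>K$ or some source row has $|X_j|>n$. Otherwise set
$$\psi=\Big[2-\frac{|t|}K\Big]\big[K|t_{\rm new}|-1\big]\big[K\lambda_{\min}(\hat\Sigma)-1\big]\Big[2-\frac{\max_{j>n}|Y_j|}{n\hat\sigma}\Big]\big[K\lambda_{\min}(CC^\top)-1\big].$$
Put $\chi=\psi^K$ and $\omega=\big[|M|/L-1\big]^K$.

5. With $R=\hat\theta^\top S\hat\theta+\sum_{j>n}Y_j^2$, return
$$\tilde\theta^{\sharp}=(1-\chi)\hat\theta+\chi(1-\omega)\Big(\hat\theta-\frac{\hat\sigma BM}{\sqrt n}\Big)-\frac{\hat\sigma^2}{nR}\hat\theta .\tag{3}$$

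We write $\tilde\theta^\flat$ for the variant that omits the last factor of $\psi$.

The penalty in step 3 steers the correction towards the space $\mathcal K$. When the two datasets disagree grossly, $\omega$ moves the estimate towards *zero*, which is the true value in every hidden direction. The last term of (3) supplies a small gain under every distribution, and this gain pays for the rare events on which the other terms lose.

## 5 Transfer gain of safe estimators

Our first theorem limits all safe methods.

**Theorem 5.1.** *Fix a standard point.*

*(a) If $\tilde\theta$ is asymptotically safe, then for every $v\in H(\theta)$ and every $x$,*
$$n\,\mathbb E\big(v^\top(\tilde\theta-\hat\theta)\big)^2\to0\qquad\text{and}\qquad n\mathcal G_n(x+v)-n\mathcal G_n(x)\to0 .$$
*This part holds for any sequence of source sizes $m$.*

*(b) If $\tilde\theta$ is also regular, then $\limsup n\mathcal G_n(x)\le G^\circ(x)$.*

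*(c) If $G^\circ\ne G$, then every estimator that is efficient at this point has $r_n\to\infty$.*

Thus historical data can safely improve the old coefficients and the length of $\gamma$, but not the direction of $\gamma$.

The proof mixes $P$ with a population whose inputs are very large in a hidden direction. The risk in that direction then comes almost entirely from target samples that miss this population. On those samples, the source data may describe a different parameter altogether.

The second theorem shows that the bound is attained.

**Theorem 5.2.**

*(a) The estimator $\tilde\theta^\flat$ has $r_n\le1+n^{-1/21}$ for all large $n$. At every standard point it is regular and $n\mathcal G_n(x)\to G^\circ(x)$ for all $x$.*

*(b) Let $\rho>1$. There is an $n_0$, not depending on $(P,\theta,\sigma,x)$, such that $\tilde\theta^\sharp$ has $\mathcal G_n(x)>0$ whenever $n\ge n_0$, $x\ne0$ and the basic estimator has finite risk at $x$. At every informative point, $\tilde\theta^\sharp$ is regular and $n\mathcal G_n(x)\to G^\circ(x)$ for all $x$.*

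Using $\hat\theta$ for $n<n_0$ and $\tilde\theta^\sharp$ afterwards gives a safe estimator. For $q=1$ it is efficient at every standard point. For $q\ge2$, no safe estimator is efficient at even one informative point.

**An informative point.** Let $X=1$, let $Z_1$ be standard normal and $Z_2$ independent and uniform on $[-1,1]$, and let $\gamma_1\gamma_2\ne0$. Suppose $\mathbb E[u_0+u_1Z_1+u_2Z_2\mid Z^\top\gamma]=0$. Then $u_0=0$, and $u_1k_1'(\gamma_1s)+u_2k_2'(\gamma_2s)=0$ near $s=0$, where $k_j$ is the log-characteristic function of $Z_j$. Since $k_1'$ is linear and $k_2'$ is not, $u=0$. The point is therefore informative.

**Safety can cost almost the whole gain.** Let $X=1$ and $Z=\xi+s\xi'$, with $\xi$ uniform on $\{\pm1\}^q$ and $\xi'$ an independent standard normal vector. Take $\gamma=s^{-1/2}(1,2,\dots,2^{q-1})$. As $s\to0$, the label reveals $\xi$ and $\varepsilon$, so $\|A\varphi_x-\varphi_x\|\to0$. Evaluating $\Phi_x$ at $\frac\rho{1+\rho}A\varphi_x$ gives $G(x)\ge\frac\rho{1+\rho}\|A\varphi_x\|^2$.

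Averaged over $x\sim P$, the first-order efficient excess risk is thus about $d/(n+m)$, as if nothing were missing. By Theorem 5.1(a), the limiting gain of an asymptotically safe estimator has rank at most two. Its excess risk is at least $(d-2-o(1))/n$.

The informativeness condition in Theorem 5.2(b) cannot be dropped. In the Gaussian model of Silvestrin et al. (2022), Proposition 4.2(a) gives $G^\circ=G$, so $\tilde\theta^\flat$ is efficient there. Exact safety is nevertheless incompatible with efficiency.

**Proposition 5.3.** *Let $q\ge2$. Fix an input law $P$ of a standard point under which $Z\sim\mathcal N(0,I_q)$ is independent of $X$. No safe estimator is efficient at $(P,\theta,1)$ for all $\theta$ with $\gamma\ne0$.*

## 6 Conclusion

We have determined the largest first-order gain that historical data can give a regular estimator when the worst-case relative harm must vanish. It is the quadratic form (2). At informative points, and with a source sample larger than the target sample, the same gain is available with no harm at any sample size. Safety is free with one new input. With more, it costs the gain along the directions that the historical data cannot see.

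**Limitations:**

1. The model is linear in the parameters, the noise is Gaussian, and $d$ is fixed.
2. Algorithm 1 is designed to prove attainability. The $n_0$ given by our proof is far too large for practical use.
3. Theorem 5.1 uses mixtures in which rare designs dominate the risk. It does not apply if safety is required only on a class that excludes such mixtures.
4. The best gain under *exact* safety remains open at non-informative points and for $\rho\le1$. We do not study efficiency at $\gamma=0$.

## A Proofs and derivations

### A.1 Proof of Proposition 4.1

Let $S_k$ be the Gram matrix of the first $k$ rows, with $k$ chosen so that $\mathbb E\operatorname{tr}S_k^{-1}<\infty$. Since $\mathbb E[S_k/k\mid S]=S/n$, convexity of the matrix inverse gives $nS^{-1}\preceq\mathbb E[kS_k^{-1}\mid S]$. Hence $nS^{-1}$ is uniformly integrable, and $n\mathbb ES^{-1}\to\Sigma^{-1}$. Conditioning on the inputs, we get
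$$n\,\mathbb E\big(x^\top(\hat\theta-\theta)-\operatorname{avg}_T\varphi_x\big)^2=x^\top(n\mathbb ES^{-1}-\Sigma^{-1})x\to0.\tag{4}$$
The limit $n\mathcal G_n(x)\to\Phi_x(f)$ follows by expanding the square.

A submodel with complete-data score $s$ has source score $As$ (van der Vaart, 1998, Section 25.5.2). The experiment is therefore locally asymptotically normal, with central sequence $n^{-1/2}(\sum_Ts+\sum_SAs)$ and information $\|s\|^2+\rho\|As\|^2$. The derivative of $x^\top\theta$ along the submodel is $\langle\varphi_x,s\rangle$.

The covariance of the central sequence with $\sqrt n\operatorname{avg}_T\varphi_x$ equals this derivative. Its covariance with $\sqrt nD_n(f)$ is $\langle A^*f,s\rangle-\langle f,As\rangle=0$. Le Cam's third lemma now gives regularity.

By the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2), the limit law of a regular estimator of $x^\top\theta$ is the convolution of some law with a centered normal law of variance
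$$\sup_{s\ne0}\frac{\langle\varphi_x,s\rangle^2}{\|s\|^2+\rho\|As\|^2}=\langle\varphi_x,(I+\rho A^*A)^{-1}\varphi_x\rangle=\|\varphi_x\|^2-G(x).$$
The last step is the Woodbury identity. Fatou's lemma and (4) finish the proof. $\square$

### A.2 Proof of Proposition 4.2

(a) We have $G(x)=0$ exactly when $A\varphi_x=0$. With $V=x^\top\Sigma^{-1}W$,
$$\mathbb E\big[\varphi_xe^{i(u^\top X+sY)}\big]=is\,e^{-s^2/2}\,\mathbb E\big[Ve^{i(u^\top X+s\mu)}\big].$$
By continuity and uniqueness of Fourier transforms, $A\varphi_x=0$ is equivalent to $\mathbb E[V\mid X,\mu]=0$. In that case $x=\mathbb E[WV]$ satisfies $x_{\rm old}=0$ and $\theta^\top x=0$.

(b) For $f\in\mathcal K$ and hidden $v$, we have $\Phi_x(f)=\Phi_{x+v}(f)\le G(x+v)$. If $v$ attains the minimum in (2), the first-order condition says that $f_{x+v}\in\mathcal K$. This function gives equality. $\square$

### A.3 Proof of Theorem 5.1

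Write $\mathbb E_{\theta,\theta'}$ for expectation when the target data come from $(P,\theta,1)$ and the source data from $(P,\theta',1)$.

**Lemma A.1.** *Suppose that $\mathbb E\operatorname{tr}S_k^{-1}<\infty$, $n\ge k+d+2$ and $\gamma^\top\gamma'\ne0$. Then every estimator satisfies*
$$\mathbb E_{\theta,\theta'}(v^\top\tilde\theta)^2\le r_n\,\mathbb E_P[v^\top S^{-1}v]\qquad\text{for all nonzero }v\in H(\theta).$$

*Proof.* For $W\sim P$ and an independent $\xi\sim\mathcal N(0,1)$, let $P_\tau$ be the law of
$$W+\frac{W^\top(\theta'-\theta)}{|\gamma|^2}(0,\gamma)+\tau\xi v .$$
The linear map applied to $W$ has determinant $\gamma^\top\gamma'/|\gamma|^2\ne0$, so $P_\tau$ gives no mass to hyperplanes through the origin. The pair $(X,Y)$ has the same law under $(P_\tau,\theta,1)$ as under $(P,\theta',1)$.

Now take the input law $\delta P+(1-\delta)P_\tau$, with $0<\delta<1$, and the parameter $\theta$. Consider the event that all target rows come from $P$ and all source rows from $P_\tau$. Since $v^\top\theta=0$, it shows that the risk of $\tilde\theta$ at $v$ is at least
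$$\delta^n(1-\delta)^m\,\mathbb E_{\theta,\theta'}(v^\top\tilde\theta)^2 .$$

The risk of $\hat\theta$ at $v$ is the expectation of $v^\top S^{-1}v$ under the mixture. Condition on the set $J$ of target rows drawn from $P_\tau$. Write the target design as $\mathbf W+\tau\boldsymbol\xi v^\top$, where $\boldsymbol\xi$ vanishes outside $J$. Then
$$\frac1{v^\top S^{-1}v}=\min_{u^\top v=1}|\mathbf Wu+\tau\boldsymbol\xi|^2\ge\tau^2\operatorname{dist}^2(\boldsymbol\xi,\operatorname{range}\mathbf W).$$

- If $|J|\ge d+3$, keeping only the rows in $J$ shows that the squared distance stochastically dominates $\chi^2_3$. Hence $\mathbb E[v^\top S^{-1}v\mid J]\le\tau^{-2}$.
- If $1\le|J|\le d+2$, the rows outside $J$ have full rank, so the distance is positive and $v^\top S^{-1}v\to0$ almost surely as $\tau\to\infty$. There are at least $k$ such rows, and their inverse Gram matrix gives an integrable bound that does not depend on $\tau$.

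The risk of $\hat\theta$ is therefore finite and tends to $\delta^n\mathbb E_P[v^\top S^{-1}v]$. Apply the definition of $r_n$, let $\tau\to\infty$, divide by $\delta^n$, and let $\delta\to0$. $\square$

**Part (a).** Normalize a nonzero hidden $v$ so that $v^\top\Sigma^{-1}v=1$. Put $T_n=\sqrt n\,v^\top\tilde\theta$ and $\ell_n=\sqrt n\operatorname{avg}_T\varphi_v$. Asymptotic safety implies that $\sqrt n(\tilde\theta-\theta)$ is eventually bounded in $L^2$. Let $(T,\ell)$ be any subsequential limit in law of $(T_n,\ell_n)$.

For fixed $s\in\mathbb R$, give the target data the parameter $\theta_s=\theta+s\Sigma^{-1}v/\sqrt n$ and leave the source data at $\theta$. The log-likelihood ratio is $s\ell_n-s^2/2+o_P(1)$, whatever $m$ is. By Le Cam's third lemma, the limit law of $(T_n,\ell_n)$ is tilted by $e^{s\ell-s^2/2}$. Thus $T$ is a randomized estimator based on $\ell\sim\mathcal N(s,1)$.

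With $u=(0,\gamma)$, the vector
$$v_s=v-\frac{s}{\sqrt n\,u^\top\theta_s}\,u$$
lies in $H(\theta_s)$ and tends to $v$. By contiguity, $\tilde\theta\to\theta$ in probability, so $\sqrt n\,v_s^\top\tilde\theta=T_n-s+o_P(1)$. Lemma A.1 and Fatou's lemma give
$$\mathbb E_s(T-s)^2\le1\qquad\text{for every }s .$$
The observation $\ell$ is admissible for a scalar normal mean under squared error (Blyth, 1951). If $T\ne\ell$ with positive probability, strict convexity would give $(T+\ell)/2$ a risk below one everywhere. Hence $T=\ell$.

It follows that $T_n-\ell_n\to0$ in probability. Since $\limsup\mathbb ET_n^2\le1=\mathbb E\ell^2$, the convergence also holds in $L^2$. Together with (4), this proves the first claim.

The quadratic forms $n\mathcal G_n$ are eventually bounded. Each limit point is positive semidefinite and vanishes on $H(\theta)$, so it is constant on the cosets of $H(\theta)$. This proves the second claim.

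**Part (b).** Apply Proposition 4.1 at $x+v$, use part (a), and minimize over $v$.

**Part (c).** Since $G^\circ\ne G$, some hidden $v$ has $G(v)>0$. This time move only the source data, to $\theta'=\theta+s\Sigma^{-1}v/\sqrt n$. The source score is $sA\varphi_v$. By the third lemma, $\sqrt n\,v^\top\tilde\theta$ is asymptotically normal with mean $s\langle f_v,A\varphi_v\rangle=sG(v)$. Lemma A.1 and Fatou's lemma give
$$\liminf r_n\ge\frac{s^2G(v)^2}{v^\top\Sigma^{-1}v}.$$
As $s$ is arbitrary, $r_n\to\infty$. $\square$

### A.4 Proof of Theorem 5.2

Both estimators are equivariant under rescaling of the labels, so we take $\sigma=1$. By "the inputs" we mean all $N$ vectors $W_i$, including their unobserved parts. Fix a unit vector $x$ and put
$$e=x^\top(\hat\theta-\theta),\qquad a=x^\top\theta,\qquad \nu=x^\top S^{-1}x,\qquad \Delta=|x_{\rm old}|^2+a^2,$$
$$\mu_i=W_i^\top\theta,\qquad \Lambda=m+\sum_{i\le N}\mu_i^2,\qquad b=\nu/\Lambda,\qquad \Gamma=BC^\top .$$
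The risk of the basic estimator is $\mathbb E\nu$, which we assume finite.

Throughout, $n$ is large and $\kappa$ is a constant that may change from line to line. The symbol $\lesssim$ hides a factor $K^\kappa$. A sequence is *negligible*, written $\eta_n$, if it is $O(n^{-k})$ for every $k$. An example is $2^{-K}$. In Steps 1–4, all these bounds are uniform in $(P,\theta,x)$. Note that $\sqrt n=L^{10}$.

We have $x^\top(\tilde\theta-\hat\theta)=d_0+d_1$, where
$$d_0=-\frac{\hat\sigma^2(a+e)}{nR},\qquad d_1=-\chi(1-\omega)c-\chi\omega(a+e),\qquad c=\frac{\hat\sigma\,x^\top BM}{\sqrt n}.$$
Since $(d_0+d_1)^2\le3d_0^2+\frac32d_1^2$,
$$\mathcal G_n(x)\ge\mathbb E[-2ed_0-3d_0^2]+\mathbb EU,\qquad U=-2ed_1-\tfrac32d_1^2.\tag{5}$$

Let $\mathcal F$ be generated by the inputs, the source labels and $\hat\sigma$. Given $\mathcal F$, we have $\hat\theta\sim\mathcal N(\theta,S^{-1})$. Stein's identity states that, for Lipschitz $F$,
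$$\mathbb E[eF(\hat\theta)\mid\mathcal F]=\mathbb E[x^\top S^{-1}\nabla F(\hat\theta)\mid\mathcal F].$$

**Step 1: the gain from $d_0$.** Given the inputs, $\hat\sigma$ is independent of $(\hat\theta,R)$, with $\mathbb E\hat\sigma^2=1$ and $\mathbb E\hat\sigma^4\le2$. Stein's identity gives, conditionally on the inputs,
$$n\,\mathbb E[-2ed_0-3d_0^2]\ge2\nu\,\mathbb E\frac1R-\Big(4+\frac6n\Big)\mathbb E\frac{(a+e)^2}{R^2}.\tag{6}$$

Here $R$ is noncentral chi-squared with $m+d$ degrees of freedom and noncentrality $\lambda=\Lambda-m$. Chebyshev's inequality gives $R/\Lambda\to1$ in probability, uniformly in $\lambda$.

The moment $\mathbb E(\Lambda/R)^8$ is uniformly bounded. To see this, write $R$ as $\chi^2_{m+d+2J}$ with $J$ Poisson of mean $\lambda/2$. Then use $\mathbb E[R^{-8}\mid J]\le(m+2J-16)^{-8}$ and $\Pr(J<\lambda/4)\le e^{-\lambda/16}$. It follows that $\mathbb E(\Lambda/R)^k\to1$ uniformly for $k\le4$. By Cauchy–Schwarz, $\mathbb E[e^2/R^2]\le2b/m$.

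Using $(a+e)^2\le(1+m^{-1/2})a^2+(1+m^{1/2})e^2$, the right side of (6) is at least
$$(2-o(1))\,b-(4+o(1))\,a^2/\Lambda^2 .$$

Cauchy–Schwarz also gives $|a|\le(\nu\sum_{i\le n}\mu_i^2)^{1/2}$. Condition on the unordered list of all $N$ inputs. This fixes $\Lambda$ and makes the target rows a uniformly random subset. A second use of Cauchy–Schwarz yields $a^2\le\frac nN\Lambda\,\mathbb E[\nu\mid\text{list}]$. Therefore $\mathbb E[a^2/\Lambda^2]\le\frac nN\mathbb Eb$, and
$$\mathbb E[-2ed_0-3d_0^2]\ge\frac1n\Big(2-\frac4{1+\rho}-o(1)\Big)\mathbb Eb.\tag{7}$$

In Steps 2–4 we prove
$$\mathbb EU\ge-\eta_n\mathbb Eb\quad\text{for }\tilde\theta^\sharp,\qquad\quad\mathbb EU\ge-\eta_n\mathbb Eb-\frac{K^\kappa}L\mathbb E\nu\quad\text{for }\tilde\theta^\flat.\tag{8}$$
Since $0<b\le\nu/m$, the bounds (5), (7) and (8) imply both safety statements.

**Step 2: bounds on the set $\{\psi>0\}$.** Outside this set, $U=0$. On it,
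$$I/K\preceq\hat\Sigma\preceq K^2I,\qquad |t|\le2K,\qquad |t_{\rm new}|\ge1/K,\qquad \frac1{nK^2}\le\nu\le\frac Kn .$$
Given $\mathcal F$, the quantities in steps 1–4 of Algorithm 1 are functions of $t$. Each of $C,\Omega,\Pi,\psi$ is $\lesssim1$, and so is its gradient in $t$. As $\|Q^{-1}\|\le K$, we get $\|B\|\lesssim1$ and $\|\nabla_tB\|\lesssim L^3$.

Let $\partial$ be the derivative in $t$ along $S^{-1}x$, a vector of length at most $K/n$. For $s\in[0,1]$ we have $s^{K-1}\le2s^K+2^{1-K}$. Hence, almost everywhere,
$$\partial M=\frac{C^\top x}{\sqrt n},\qquad\|\partial B\|\lesssim\frac{L^3}n,\qquad|\partial\chi|\lesssim\frac{\chi+\eta_n}n,\qquad|\partial\omega|\lesssim\frac{\omega+\eta_n}{L\sqrt n}.\tag{9}$$
Both $1-\omega$ and $\partial\omega$ vanish when $|M|>2L$.

We also need a crude bound. Let $\zeta=1+\max_{i\le N}|\varepsilon_i|$. On $\{\psi>0\}$ we have $\hat\sigma\le2\zeta$, $|\hat\theta-\theta|\le\sqrt K\zeta$ and $|\theta|\le5K\zeta$. Together with $|Y_j|\le2n\hat\sigma$ for the source labels, this gives
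$$\max_{i\le N}|\mu_i|\le5n\zeta.\tag{10}$$
Thus $|U|\lesssim\zeta^2$ and $1/b\lesssim n^4\zeta^2$, so that
$$|U|\le n^5\zeta^4\,b\,\mathbf 1\{\psi>0\}.\tag{11}$$
By Cauchy–Schwarz, an event with negligible probability given the inputs contributes at most $\eta_nb$ to the conditional expectation of $|U|$. In proving (8), we may therefore set $\chi=0$ on the $\mathcal F$-measurable event $\hat\sigma\notin[\frac12,2]$.

**Step 3: a conditional inequality.** Convexity of the square and $ea\le e^2/4+a^2$ give
$$U\ge\chi(1-\omega)\big(2ec-\tfrac32c^2\big)+\chi\omega\big(\tfrac14e^2-\tfrac52a^2\big).$$

By Stein's identity,
$$n\,\mathbb E[\chi(1-\omega)ec\mid\mathcal F]=\sqrt n\,\mathbb E\big[\partial\{\chi(1-\omega)x^\top BM\}\mid\mathcal F\big].$$
Use (9) on the right. Differentiating $M$ produces $\chi(1-\omega)x^\top\Gamma x$. Differentiating $B$ or $\chi$ produces terms $\lesssim L^{-6}\chi+\eta_n$. Differentiating $\omega$ produces a term $\lesssim\chi\omega|B^\top x|+\eta_n$.

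Stein's identity also gives
$$\mathbb E[\chi\omega e^2\mid\mathcal F]=\mathbb E[\nu\chi\omega+\hat\sigma^{-1}e\,\partial(\chi\omega)\mid\mathcal F].$$
Outside an event of negligible conditional probability, $|e|\le K\sqrt\nu$. By (9), the last term is then $\lesssim\chi\omega/(nL)+\eta_n$. Hence
$$n\,\mathbb E[\chi\omega e^2\mid\mathcal F]\ge\frac{\mathbb E[\chi\omega\mid\mathcal F]}{2K^2}-\eta_n .$$

Call a row *large* if $|W_i|>K$, and let $E$ be the event that no target row is large. We have shown that
$$n\,\mathbb E[U\mid\mathcal F]\ge\mathbb E[V\mid\mathcal F]-\eta_n\mathbf 1_E,\tag{12}$$
where
$$V=\chi(1-\omega)\Big\{2x^\top\Gamma x-\tfrac32\hat\sigma^2(x^\top BM)^2\Big\}+\chi\omega\Big\{\frac1{8K^2}-K^\kappa|B^\top x|-\tfrac52na^2\Big\}-K^\kappa L^{-6}\chi .$$

**Step 4: averaging over the inputs.** Condition on the unordered list $\mathcal L$ of the large inputs among all $N$ rows. Their positions are uniformly random. The other rows are independent with law $P_K=P(\cdot\mid|W|\le K)$.

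*Case 1: $|\theta|>3K$, or some large row has $|\mu_i|>n^2$ or $|X_i|>n$.* Then $\{\psi>0\}$ has negligible probability given the inputs. In the first situation it forces $\hat\sigma>5/4$ or $|\hat\theta-\theta|>K/2$, with $S\succeq nI/K$. In the second it forces $\zeta>n/5$, by (10). In the third it is impossible. So (11) gives $\mathbb E[U\mid\mathcal L]\ge-\eta_n\mathbb E[b\mid\mathcal L]$.

Outside Case 1, $|V|$ is bounded by a power of $n$, and $\Lambda=O(n^5)$. Apply $(x^\top y)^2\le\nu\,y^\top Sy$ with $y=\theta$ and with $y=(x_{\rm old},0)$. This gives $a^2\le n^5\nu$ and $|x_{\rm old}|^2\le n^3\nu$. Wherever the large rows are placed, we therefore have
$$b\ge n^{-11}(\nu+\Delta),\qquad b\ge n^{-13}\mathbf 1_E.\tag{13}$$
In particular, error terms of the form $\eta_n\mathbf 1_E$ are allowed in (8).

*Case 2: not Case 1, and more than $K$ rows are large.* Then $\Pr(E\mid\mathcal L)\le(m/N)^K$ is negligible. We bound $V$ pointwise on $\{\chi>0,\ |e|\le K\sqrt\nu\}$. The remaining values of $e$ contribute $\eta_n\mathbf 1_E$. Since $x^\top t=(a+e)/\hat\sigma$,
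$$|(I-\Pi)x|^2=|x_{\rm old}|^2+\frac{(x_{\rm new}^\top t_{\rm new})^2}{|t_{\rm new}|^2}\lesssim\Delta+\frac1n.\tag{14}$$

For $\tilde\theta^\sharp$ we have $CC^\top\succeq I/K$. Hence
$$x^\top\Gamma x\ge\frac1{K\|Q\|}\ge K^{-\kappa}L^{-3}.\tag{15}$$
Put $y=C^\top(CC^\top)^{-1}x$, so that $Cy=x$ and $|y|\lesssim1$. The identity $Qy=(\Omega+I/K)y+L^3C^\top\Pi x$ gives
$$|B^\top\Pi x|=L^{-3}\,\big|y-Q^{-1}(\Omega+I/K)y\big|\lesssim L^{-3}.$$
With (14), we obtain $|B^\top x|\lesssim L^{-3}+\sqrt\Delta$. Where $\omega<1$, it follows that $(x^\top BM)^2\lesssim L^{-4}+L^2\Delta$.

By (15), the first brace in $V$ is then at least $L^{-4}-n^2\Delta$. The same holds for the second brace, because $K^\kappa\sqrt\Delta\le1/(32K^2)+8K^{2\kappa+2}\Delta$. Thus $V\ge-n^2\Delta\,\mathbf 1_E$. By (13),
$$n^2\Delta\Pr(E\mid\mathcal L)\le\eta_n\mathbb E[b\mid\mathcal L],$$
as required.

For $\tilde\theta^\flat$ we use $\Gamma\succeq0$ in place of (15). The inequalities $Q\succeq L^3C^\top\Pi C$ and $Q\succeq I/K$ give $|B^\top\Pi x|^2\le KL^{-3}$. The same computation yields $V\ge-(K^\kappa/L+n^2\Delta)\mathbf 1_E$. Since $\mathbf 1_E/n\le K^2\nu$, the extra loss is the one allowed in (8).

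*Case 3: not Case 1, and at most $K$ rows are large.* Condition also on the positions and labels of the large rows. We may assume that they all lie in the source, since otherwise $U=0$. By (12) and (13), it suffices to show that the conditional mean of $V$ is at least $-\eta_n$ for $\tilde\theta^\sharp$, and at least $-K^\kappa/L$ for $\tilde\theta^\flat$.

A star marks a quantity computed with $t=\theta$ and $\hat\sigma=1$, and with averages replaced by expectations under $(P_K,\theta,1)$. In $\psi_*$, the maximum of $|Y_j|$ runs over the large rows only, and is zero if there are none. Starred coefficients are deterministic under our conditioning.

We use Hoeffding's inequality for bounded averages, and Gaussian and chi-squared tail bounds for the noise. If $\lambda_{\min}(\Sigma_*)<1/(2K)$ or $|\gamma|<1/(2K)$, these show that $\chi=0$ outside a negligible event, and we are done. Otherwise the following statements hold outside a negligible event.

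First, $|t-\theta|+|\hat\sigma-1|\lesssim n^{-1/2}$. The large rows change the source averages by $\lesssim1/n$, because $g$ is bounded. The other source rows have $|Y_j|\le n/2$ and do not affect the fourth factor of $\psi$. Consequently, each of $\hat\Sigma,C,\Omega,\Pi,\psi$ is within $K^\kappa n^{-1/2}$ of its starred value. This gives
$$\|B-B_*\|+\|\Gamma-\Gamma_*\|\lesssim L^{-7},\qquad|\chi-\chi_*|\lesssim n^{-1/2}\chi_*+\eta_n.\tag{16}$$
For the second bound, treat $\psi_*\ge1/4$ and $\psi_*<1/4$ separately.

Second, Taylor expansion gives the following, with remainders $\lesssim1/n$ and expectations under $P_K$:
$$\hat\sigma-1\approx\tfrac12\operatorname{avg}_T(\varepsilon^2-1),\qquad t-\theta\approx\Sigma_*^{-1}\operatorname{avg}_T(W\varepsilon)-(\hat\sigma-1)\theta,$$
$$\frac M{\sqrt n}\approx\operatorname{avg}_T\bar g(X,\mu)-\operatorname{avg}_{S'}g(X,Y)+\mathbb E[\bar g'W^\top](t-\theta)+(\hat\sigma-1)\mathbb E[Yg'].$$
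Here $S'$ consists of the source rows that are not large. We have $\mathbb E[Yg']-\mathbb E[\mu\bar g']=\mathbb E[\varepsilon g']=h_*$. Hence $|M-M_0|\lesssim n^{-1/2}$, where
$$M_0=\sqrt n\Big(\operatorname{avg}_T\big\{\bar g(X,\mu)+C_*^\top W\varepsilon+\tfrac12h_*(\varepsilon^2-1)\big\}-\operatorname{avg}_{S'}g(X,Y)\Big).\tag{17}$$

Third, $|M|\lesssim1$, so $\omega=0$.

The vector $M_0$ is centered, and the three terms in braces in (17) are uncorrelated. Therefore $\|\mathbb EM_0M_0^\top-\Omega_*\|\lesssim1/n$. Also $B_*\Omega_*B_*^\top\preceq B_*Q_*B_*^\top=\Gamma_*$. Combining these facts with (16), the conditional mean of $V$ is at least
$$\chi_*\big\{\tfrac12x^\top\Gamma_*x-K^\kappa L^{-6}\big\}-\eta_n .$$
This suffices for $\tilde\theta^\flat$. For $\tilde\theta^\sharp$, the condition $\chi_*>0$ implies (15) for $\Gamma_*$, so the brace is positive. This completes the proof of (8).

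**Step 5: the limiting gain.** Fix a standard point. The probability that any row is large is now negligible. So is the effect of replacing $P_K$ by $P$ in the starred quantities, and we make that replacement. The $l$-th entry of $C_*^\top y$ is then $\langle A\varphi_y,g_l\rangle$.

For $\tilde\theta^\flat$, we have $\chi_*=1$ for large $n$. The same holds for $\tilde\theta^\sharp$ at an informative point. Indeed, the matrices $C_*C_*^\top$ increase with $K$, and their kernels have trivial intersection because the span of the $g_l$ is dense.

Step 1 gives $n\mathbb Ed_0^2\to0$. On negligible events we use $|d_1|\lesssim\zeta$. Then (1), (16) and (17) yield
$$x^\top\tilde\theta=x^\top\hat\theta-D_n(f^{(n)})+o_{L^2}(n^{-1/2}),\qquad f^{(n)}=x^\top B_*(g-\mathbb Eg).$$
With $f=u^\top(g-\mathbb Eg)$, the vector $u_n=B_*^\top x$ maximizes
$$\Psi_n(u)=2\langle A\varphi_x,f\rangle-\|A^*f\|^2-\tfrac nm\|f\|^2-\frac{|u|^2}K-L^3|\Pi C_*u|^2 .$$
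From $\Psi_n(u_n)\ge\Psi_n(0)=0$ we see that $\|f^{(n)}\|$ is bounded and that $\langle A\varphi_v,f^{(n)}\rangle\to0$ for every hidden $v$.

The space $\mathcal K$ is closed and has finite codimension. Its intersection with the dense span of the centered $g_l$ is therefore dense in $\mathcal K$. For a fixed element of this intersection, the last term of $\Psi_n$ is zero and the term before it tends to zero. Proposition 4.2(b) now gives
$$\liminf\Phi_x(f^{(n)})\ge\liminf\Psi_n(u_n)\ge G^\circ(x).$$

Let $v$ attain the minimum in (2). Then $\Phi_{x+v}(f^{(n)})=\Phi_x(f^{(n)})+o(1)$ tends to $G(x+v)$, the maximum of $\Phi_{x+v}$. Strong concavity gives $f^{(n)}\to f_{x+v}$ in $L^2$. Hence
$$x^\top\tilde\theta=x^\top\hat\theta-D_n(f_{x+v})+o_{L^2}(n^{-1/2}).$$
By Proposition 4.1, the estimator is regular and $n\mathcal G_n(x)\to\Phi_x(f_{x+v})=G^\circ(x)$. $\square$

### A.5 Proof of Proposition 5.3

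Suppose that $\tilde\theta$ is safe and efficient at all these points. Let $u_\alpha$, for $0\le\alpha\le2\pi$, run at unit speed around a great circle of the unit sphere of $\{0\}\times\mathbb R^q$. Put $v_\alpha=du_\alpha/d\alpha$, so that $dv_\alpha/d\alpha=-u_\alpha$.

Let $\mathbb E_\alpha$ denote expectation with target parameter $u_\alpha$ and source parameter $(1+n^{-1/2})u_\alpha$. By rotational symmetry, the source law does not depend on $\alpha$. The score for $\alpha$ is therefore $\ell_\alpha=\sum_{i\le n}v_\alpha^\top W_i\varepsilon_i$, which has variance $n$.

The source shift changes only the variance of $m=O(n)$ Gaussian labels, by $O(n^{-1/2})$. Its likelihood ratio thus has a bounded fourth moment. Safety and Hölder's inequality give, for $n_1$ large enough,
$$\sup_{n\ge n_1,\ \alpha}\mathbb E_\alpha\big|\sqrt n(\tilde\theta-u_\alpha)\big|^{3/2}<\infty.\tag{18}$$
This bound justifies integrating the derivative of $\alpha\mapsto\mathbb E_\alpha[v_\alpha^\top\tilde\theta]$ around the circle. The result is
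$$\int_0^{2\pi}\mathbb E_\alpha[u_\alpha^\top\tilde\theta]\,d\alpha=\int_0^{2\pi}\mathbb E_\alpha[v_\alpha^\top\tilde\theta\;\ell_\alpha]\,d\alpha .$$

Since $v_\alpha\in H(u_\alpha)$, Lemma A.1 and the mean of an inverse Wishart matrix give $\mathbb E_\alpha(v_\alpha^\top\tilde\theta)^2\le1/(n-d-1)$. By Cauchy–Schwarz, the integrand on the right is at most $1+O(1/n)$. Hence
$$\int_0^{2\pi}\sqrt n\;\mathbb E_\alpha[u_\alpha^\top\tilde\theta-1]\,d\alpha\le O(n^{-1/2}).$$

On the other hand, $\Sigma^{-1}u_\alpha=u_\alpha$. The third-lemma computation in the proof of Theorem 5.1(c), together with (18), shows that this integrand converges boundedly to the efficient gain $G(u_\alpha)$ at the parameter $u_\alpha$. That gain is positive by Proposition 4.2(a), because $u_\alpha$ is not hidden. This is a contradiction. $\square$
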